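# Active Learning for Many Proper Scoring Rules at Once: A Star-Number Characterisation and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian active learners such as BEMPS acquire labels to improve one proper scoring rule, but the labels are then used under other rules and utilities. We ask how many labels one learner needs in order to match, for every rule in a family, the best adaptive $n$-label policy designed for that rule. Matching is up to a factor $1+\eta$ and an additive $\varepsilon$ in excess risk, and the label noise is arbitrary.

For every family of bounded proper scoring rules and every class of $N$ models, we show that the worst-case label overhead equals a packing quantity, the star number. This holds up to factors polynomial in $\log(N/\varepsilon)$, $1/\eta$ and the number of classes $K$. For the family of all such rules, the largest star number is, up to a logarithm, $\varepsilon^{-1/3}$ for two classes, $\varepsilon^{-1/2}$ for three, and $\varepsilon^{-(1-2/K)}$ for $K\ge4$. A polynomial-time acquisition algorithm attains these exponents. For a single rule, or for the Beta family, its overhead is polylogarithmic.

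## 1 Introduction

Expert labels are expensive, and they usually outlive the purpose for which they were bought. A medical classifier may be trained with one loss, reported with another, and deployed by hospitals that weigh errors differently. Active learning (AL) has to choose the labels before these uses are known.

Tan, Du and Buntine [1] showed how to turn any strictly proper scoring rule into an acquisition function, in a framework called BEMPS. They argued that its advantage is that the rule can be fitted to the inference task. They proved convergence without a rate, and noted that one-step look-ahead is suboptimal and needs more theory. Their experiments acquire labels with the Brier and log scores and evaluate with other measures. This leaves a basic question: how many labels does it cost to serve several scoring rules, compared with serving just one optimally?

Our first contribution answers this for every family of bounded rules and every finite model class. Call a set of models *critical* if ruling it out noticeably lowers the risk under some rule in the family. The *star number* is the largest fractional packing of critical sets. Its definition involves no queries, noise or policies, yet it determines the worst-case overhead (Theorem 1).

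Our second contribution computes the largest star number for the family of all bounded proper scoring rules (Theorem 2). The exponent of $1/\varepsilon$ is

$$\gamma_2=\tfrac13,\qquad \gamma_K=\max\{\tfrac12,\,1-\tfrac2K\}\quad(K\ge3).$$

Our third contribution is a polynomial-time algorithm that attains this exponent (Theorem 3). It gives extra weight to models whose predictions are outlying, and then samples from a design that tests all weighted models fairly.

| Family of rules | Label overhead | Matching lower bound |
|---|---|---|
| One rule, or the Beta family | $1$ | trivial |
| All rules, $K=2$ | $\varepsilon^{-1/3}$ | yes |
| All rules, $K=3$ | $\varepsilon^{-1/2}$ | yes |
| All rules, $K\ge4$ | $\varepsilon^{-(1-2/K)}$ | yes |

*Table 1: Overheads attained in polynomial time, for fixed $K$ and $\eta$, up to powers of $\log(N/\varepsilon)$.*

## 2 Related work

Expected loss reduction [2], BALD [3] and BEMPS [1] look one step ahead. Later work extends this approach to Beta scores [4] and to weighted Bregman losses [5], where the cost of a mismatched loss is shown empirically. Mussmann [6] gives a tight, instance-dependent approximation ratio for the greedy rule in linear regression.

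Known comparisons with the optimal adaptive policy fix the loss in advance. Golovin, Krause and Ray [7] treat identification of a target from deterministic tests. Chen, Hassani and Krause [8] allow binary tests with flip probabilities independent of the model. Their overhead diverges as the noise approaches $1/2$, and their benchmark must reach a polylogarithmically smaller error. The bounds of Gan, Jia and Li [9] depend on a separation parameter. Zhou, Price and Nguyen [10] are polynomially competitive with a minimax benchmark for logistic regression. Our bounds are linear in the benchmark budget and contain no noise or separation parameter, though they depend polynomially on $K$.

Omniprediction [11] and U-calibration [12, 13] seek predictions that suit many losses, but there the learner does not choose its data. We know of no published analogue for label acquisition.

Several tools are borrowed. The star number is named after that of Hanneke and Yang [14], which governs minimax AL for a single loss. Our influences adapt the sensitivities of Langberg and Schulman [15]. Running a policy against a reference model is standard in interactive learning [16]. Lemma 3 is a form of Hellinger subadditivity [17, 18], which we reprove. We also use Dudley's packing argument [19], zonoid trimming [20], the Eisenberg–Gale program [21] and Schervish's representation of binary scores [22].

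## 3 Competing on mean proper scores

A *task* consists of a set $\Theta$ of $N\ge2$ models, a finitely supported distribution $\Pr(x')$ of test inputs, and vectors $p_\theta(x')$ of probabilities for $K\ge2$ classes. The learner is also given a prior, from which the true model is drawn, and a finite pool $U$. Given $\theta$, the pool labels are independent with arbitrary known distributions $p_\theta(x)$. Each item has one label, and repeated annotation is modelled by duplicating items. A *policy* requests labels adaptively and may be randomised.

A *score* is a proper scoring rule $S(q,y)$ with values in $[-1,0]$. Let $\mathcal A\subset[0,1]^K$ be the closed convex hull of the loss vectors $-S(q,\cdot)$, and put

$$G(p)=-\min_{a\in\mathcal A}\langle a,p\rangle,\qquad \ell(a,p)=\langle a,p\rangle+G(p).$$

The regret $\ell$ lies in $[0,1]$ and is affine in $a$. In $p$ it is convex and $1$-Lipschitz for the $\ell_1$ norm. For $v\in\mathbb R_+^\Theta$ define

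$$A_{x'}(a,v)=\sum_\theta v_\theta\,\ell(a,p_\theta(x')),\qquad Q_{x'}(v)=\min_aA_{x'}(a,v),\qquad Q_S(v)=\mathbb E_{x'}Q_{x'}(v).$$

The function $Q_S$ is concave, monotone and homogeneous. For a posterior $w$ with predictive $\bar p=\sum_\theta w_\theta p_\theta$,

$$Q_S(w)=\mathbb E_{x'}\Big[\sum_\theta w_\theta G(p_\theta(x'))-G(\bar p(x'))\Big],$$

which is the BEMPS cost [1, Eq. (5)]. The report $\bar p$ is optimal under every score, so scores can disagree only about which labels to buy.

Let $\mathrm{Risk}_S$ be the expected value of $Q_S$ at a policy's final posterior. Let $\mathrm{OPT}_S(n)$ be its minimum over policies using at most $n$ labels. A policy is *$(n,\eta,\varepsilon)$-competitive* for a family $\mathcal S$ if

$$\mathrm{Risk}_S\le(1+\eta)\,\mathrm{OPT}_S(n)+\varepsilon\qquad\text{for all }S\in\mathcal S.$$

If it uses $T$ labels, its *overhead* is $T/n$. In all results $0<\eta\le1$, $0<\varepsilon\le1/2$ and $L=\log(NK/(\eta\varepsilon))$.

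### 3.1 The star number of a family of scoring rules

For $D\subset\Theta$, let $v^{-D}$ be $v$ with the coordinates in $D$ set to zero. A set $D$ is *critical* at a distribution $w$ if some $S\in\mathcal S$ satisfies

$$Q_S(w)>(1+\eta)\,Q_S(w^{-D})+\varepsilon .$$

A *star of size $m$* is a distribution $w$ together with a random set $D$, always critical at $w$, such that $\Pr(\theta\in D)\le1/m$ for every $\theta$. For example, $m$ disjoint critical sets give a star of size $m$.

The *star number* $\mathfrak s=\mathfrak s(\eta,\varepsilon)$ is the supremum of the sizes of stars, or $1$ if there are none. Critical sets have mass above $\varepsilon$, so $\mathfrak s\le1/\varepsilon$.

Our main tool rescales every action so that it becomes Bayes optimal. With the convention $0/0=0$, set

$$\tilde\ell_{x'}(a,\theta)=\ell(a,p_\theta(x'))\,\frac{Q_{x'}(v)}{A_{x'}(a,v)},\qquad \varphi_\theta=v_\theta\,\mathbb E_{x'}\sup_{a\in\mathcal A}\tilde\ell_{x'}(a,\theta).$$

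We call $\varphi_\theta$ the *influence* of $\theta$ on $S$ at $v$. Write $H^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$ for the squared Hellinger distance. Proofs for this section are in Appendix A.

**Lemma 1 (Properties of influence).** For every score and every $v\ge0$:

(a) $\sum_\theta\varphi_\theta\le(K+1)Q_S(v)$.

(b) $Q_S(v)-Q_S(v^{-D})\le\sum_{\theta\in D}\varphi_\theta$.

(c) Suppose an observation $z$ has law $P_\theta$ under $\theta$, and action $b(z,x')\in\mathcal A$ is then taken at $x'$. Let $R=\sum_\theta v_\theta\mathbb E_{z\sim P_\theta}\mathbb E_{x'}\ell(b(z,x'),p_\theta(x'))$. For any law $\bar P$ and any $0<\beta\le1$,

$$Q_S(v)\le(1+\beta)R+\sum_\theta\varphi_\theta\min\{1,\,4\beta^{-1}H^2(P_\theta,\bar P)\}.$$

Part (c) says that an experiment can lower the risk substantially only by testing influential models.

**Theorem 1 (The star number determines the overhead).** Fix any task and any family $\mathcal S$ of scores.

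(a) For every prior, pool and $n$, some policy using $O(n\,\mathfrak s\,K\eta^{-2}L^2)$ labels is $(n,3\eta,3\varepsilon)$-competitive.

(b) Suppose $\mathfrak s>1$, and let $n=\lceil\log_2(N+1)\rceil$. For some prior and some noiseless pool, every $(n,\eta/2,\varepsilon/2)$-competitive policy uses more than $\eta^2\mathfrak s/(512(K+1))$ labels.

Up to the stated factors, noise and long adaptive benchmarks therefore make the problem no harder than short noiseless ones.

**Theorem 2 (Sharp exponents).** Let $\mathcal S$ be the family of all scores. Every task satisfies

$$\mathfrak s=O\big(\sqrt K\,\eta^{-1}\varepsilon^{-\gamma_K}\log(1/\varepsilon)\big).$$

Some task with $N\le1/\varepsilon$ satisfies $\mathfrak s\ge c_K\varepsilon^{-\gamma_K}$, where $c_K>0$ depends only on $K$. This lower bound also holds for the family of strictly proper scores.

By Theorem 1, for fixed $K$ and $\eta\le1/2$, the optimal worst-case overhead for all scores is $\varepsilon^{-\gamma_K}$ up to powers of $\log(N/\varepsilon)$.

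### 3.2 Acquisition algorithms with proportional fairness

The policy in Theorem 1(a) calls optimal policies as subroutines, so it is not efficient. We now replace it by an explicit algorithm.

A *$\Lambda$-weighting* for $\mathcal S$ assigns to each posterior $w$ a vector $\lambda\ge0$ such that

$$\sum_\theta\lambda_\theta\le\Lambda,\qquad \varphi_\theta\le\lambda_\theta\,(Q_S(w)+\varepsilon)\quad\text{for all }\theta\text{ and all }S\in\mathcal S.\tag{1}$$

For $K=2$, identify $p$ with the probability of the second class. The *threshold score* at $c\in[0,1]$ has loss vectors $(0,1-c)$ and $(c,0)$, with regrets $(p-c)_+$ and $(c-p)_+$.

**Lemma 2 (Weightings).** The following weightings exist and can be computed in polynomial time.

(a) $\Lambda=O(r(K+r))$, if the function $G$ of every $S\in\mathcal S$ is uniformly within $\varepsilon$ of the span of $r\ge1$ given functions.

(b) $\Lambda=O(\sqrt K\varepsilon^{-\gamma_K})$ for all scores, if $K\ge3$.

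(c) $\Lambda=O(\varepsilon^{-1/3}\log(1/\varepsilon))$ for all threshold scores, if $K=2$.

Algorithm 1 gives the weighting in (b). It favours a model whose predictions cannot be imitated by moderately reweighting the posterior.

> **Algorithm 1: Weights for all scores, $K\ge3$**
>
> **Require:** posterior $w$, accuracy $\varepsilon$
> 1. Set $m=\lceil\varepsilon^{-\gamma_K}\rceil$.
> 2. For each $\theta$ and $x'$, let $\delta_\theta(x')$ be the minimum of $\|p_\theta(x')-\sum_{\theta'}\mu_{\theta'}p_{\theta'}(x')\|_1$ over probability vectors $\mu\le mw$.
> 3. Return $\lambda_\theta=w_\theta\big(m+\varepsilon^{-1}\mathbb E_{x'}\delta_\theta(x')\big)$.

> **Algorithm 2: One fair acquisition**
>
> **Require:** posterior $w$, its weights $\lambda$, the unlabelled pool
> 1. Compute $h_\theta(x)=H^2(p_\theta(x),\bar p(x))$ for each unlabelled $x$.
> 2. Find a distribution $q$ on unlabelled items such that, with $\bar h_\theta=\mathbb E_{x\sim q}h_\theta(x)$,
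> $$\sum_\theta\lambda_\theta\,h_\theta(x)/\bar h_\theta\le2\sum_\theta\lambda_\theta\quad\text{for every unlabelled }x.\tag{2}$$
> 3. Draw $x\sim q$, request its label and update $w$.

The left side of (2) omits models with $\lambda_\theta=0$ or $h_\theta\equiv0$. If the pool is exhausted, the step does nothing.

The maximiser of the concave function $\sum_\theta\lambda_\theta\log\bar h_\theta$ satisfies (2) without the factor $2$, by its first-order condition. To obtain (2) in polynomial time, reserve a quarter of the mass of $q$ for the uniform distribution, which bounds the curvature. Then run Frank–Wolfe until the duality gap is at most $\frac12\sum_\theta\lambda_\theta$. The logarithm enforces diversity, since testing one model heavily cannot compensate for neglecting another.

**Theorem 3 (Efficient competitive learning).** Run Algorithm 2 repeatedly with a $\Lambda$-weighting for $\mathcal S$, where $\Lambda\ge1$. For every prior, pool, $n\ge1$ and $\eta$, the resulting policy is $(n,\eta,\varepsilon)$-competitive after

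$$T=O(n\,\Lambda\,K\eta^{-4}L^3)$$

steps. For $K=2$, the threshold weighting at accuracy $\varepsilon/2$ gives this guarantee for all scores.

The algorithm needs neither $n$ nor $\eta$. With Lemma 2(b) and (c), it attains the exponents of Theorem 2.

For one known score, take $r=1$ in Lemma 2(a), which gives overhead $O(K^2\eta^{-4}L^3)$. The proof also shows that exact one-step look-ahead has this guarantee if $Q_S$ is replaced by the potential $\Phi$ of Appendix A.6. That potential is within a factor $e^{\eta/3}$ of $Q_S+\varepsilon$.

For the Beta family used in [4], $G(p)=\int_0^1(p-c)_+c^{s-1}(1-c)^{t-1}dc$ up to scale and affine terms. Let $(s,t)$ range over a compact subset of $(0,\infty)^2$. The integral is holomorphic in $(s,t)$ and bounded uniformly in $p$ near this set. Polynomial approximation gives $r=O(\log^2(1/\varepsilon))$, so the overhead is again polylogarithmic.

The log score is covered by restricting reports to $q\ge\delta/K$. This changes $G$ by $O(\delta)$ and bounds the range by $\log(K/\delta)$.

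## 4 Hard tasks

We now prove the lower bound of Theorem 2. In each task $\Theta=\{1,\dots,m\}$ with $m\ge2$, and $w$ is uniform. For each $j$ we give a score $S_j$ with $Q_{S_j}(w^{-\{j\}})=0$ and $Q_{S_j}(w)\ge c'_Km^{-1/\gamma_K}$. When this exceeds $\varepsilon$, the $m$ singletons are critical, so $\mathfrak s\ge m$.

We specify scores through convex functions $G_j$, each a maximum of finitely many affine functions with values in $[-2,2]$. Then $G_j/4-1/2$ belongs to a score, and we ignore the factor $4$. We use the fact that, for affine $f$, the Jensen gap of $f_+$ is $\min\{\mathbb Ef_+,\mathbb Ef_-\}$.

**Two classes.** Take $m$ equally likely test inputs. Let $p_\theta(x'_i)=i/m$ if $\theta=i$, and $(i-1)/m$ otherwise. Let $G_j(p)=(p-(j-\frac12)/m)_+$.

Only at $x'_j$ do the models lie on both sides of the threshold, and only model $j$ lies above it. The risk is $1/(2m^3)$, and it vanishes when $j$ is removed.

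**Three classes.** Take $m$ equally likely test inputs. At $x'_i$, let the first two class probabilities be $p_1=\frac12\mathbf 1\{\theta=i\}$ and $p_2=i/(2m)$. Let

$$G_j(p)=\max\Big\{\Big|p_2-\frac j{2m}\Big|,\ \frac1{2m}-p_1\Big\}.$$

At $x'_i$ with $i\ne j$, the first term dominates and is constant. At $x'_j$ the Jensen gap is $(1-1/m)/(2m)$. The risk is at least $1/(4m^2)$, and it vanishes when $j$ is removed.

**Four or more classes.** Take one test input, and let $o$ be the centre of the simplex. The unit vectors with coordinate sum zero form a sphere of dimension $K-2$. Choose $u_1,\dots,u_m$ on it at pairwise distance at least $\delta=c''_Km^{-1/(K-2)}$. Put $p_\theta=o+u_\theta/K$ and

$$G_j(p)=\big(\langle u_j,p-o\rangle-(1-\delta^2/4)/K\big)_+ .$$

The affine function equals $\delta^2/(4K)$ at $p_j$ and is at most $-\delta^2/(4K)$ at every other model. The risk is $\delta^2/(4Km)$, which has order $m^{-K/(K-2)}$. It vanishes when $j$ is removed.

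Criticality is a strict inequality. It therefore survives mixing each $S_j$ with a small multiple of the Brier score, which makes $S_j$ strictly proper. ∎

## 5 Conclusion

The cost of serving a family of proper scoring rules is governed by its star number. This cost is polylogarithmic for a single rule and for the Beta family. For all rules it is $\varepsilon^{-\gamma_K}$, and an efficient algorithm attains it. The case made in [1] for fitting the rule to the task is thus correct in the worst case, and these exponents measure the gain.

The theory assumes a well-specified model and an exact posterior. Running time is polynomial in the number of models, and the bounds are not tight when $\log N$ is itself a power of $1/\varepsilon$. The lower bounds use pools distinct from the test inputs, so smaller exponents may be possible when test inputs can be relabelled freely. We have not run experiments or treated batches.

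## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use a standard fact. For an $r$-dimensional subspace $V\subset\mathbb R^I$, the *sensitivities* $\sigma_i=\max\{|f_i|:f\in V,\|f\|_1\le1\}$ satisfy

$$\sum_i\sigma_i\le r.\tag{3}$$

Indeed, Auerbach's lemma gives a basis $e^1,\dots,e^r$ of $\ell_1$-unit vectors in which every coefficient of $f$ has size at most $\|f\|_1$. Hence $\sigma_i\le\sum_j|e^j_i|$. Each $\sigma_i$ is the value of a linear program.

(a) At a fixed $x'$, the vectors $(v_\theta\ell(a,p_\theta(x')))_\theta$ lie in a space of dimension at most $K+1$. So $v_\theta\tilde\ell_{x'}(a,\theta)\le\sigma_\theta Q_{x'}(v)$, and (3) applies.

(b) For every $a$ we have $\tilde\ell\le\ell$ and $\sum_\theta v_\theta\tilde\ell_{x'}(a,\theta)=Q_{x'}(v)$. Take $a$ optimal for $v^{-D}$ at $x'$. The terms outside $D$ sum to at most $Q_{x'}(v^{-D})$. Now average over $x'$.

(c) Put $f_\theta(z)=v_\theta\mathbb E_{x'}\tilde\ell_{x'}(b(z,x'),\theta)\in[0,\varphi_\theta]$. Then $\sum_\theta f_\theta(z)=Q_S(v)$ for every $z$, and $\sum_\theta\mathbb E_{P_\theta}f_\theta\le R$. Minkowski's inequality gives

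$$\sqrt{\mathbb E_{\bar P}f_\theta}\le\sqrt{\mathbb E_{P_\theta}f_\theta}+\sqrt{2\varphi_\theta H^2(P_\theta,\bar P)}.$$

Hence $\mathbb E_{\bar P}f_\theta\le(1+\beta)\mathbb E_{P_\theta}f_\theta+4\beta^{-1}\varphi_\theta H^2(P_\theta,\bar P)$. Also $\mathbb E_{\bar P}f_\theta\le\varphi_\theta$. Sum over $\theta$. ∎

### A.2 Adaptive policies

**Lemma 3 (Hellinger subadditivity).** Let $P$ and $\bar P$ be the transcript laws of a deterministic policy when labels are independent with laws $p(x)$ and $\bar p(x)$ respectively. Let $h_t=H^2(p(x_t),\bar p(x_t))$, where $x_t$ is the $t$-th query. Then

$$H^2(P,\bar P)\le12g,\qquad g=\mathbb E_{\bar P}\min\Big\{1,\sum_th_t\Big\}.$$

*Proof.* Pad the policy to $n$ steps with uninformative queries, and work under $\bar P$. Let $Z_t$ be the square root of the likelihood ratio after $t$ steps. Then $Z_t^2$ is a supermartingale, $\mathbb E[Z_t\mid\text{past}]=(1-h_t)Z_{t-1}$, and $H^2(P,\bar P)=1-\mathbb EZ_n$.

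Let $\tau$ be the first $t$ at which $t=n$, or $Z_t>2$, or $h_1+\dots+h_{t+1}>1$. This is a stopping time because $h_{t+1}$ is known at time $t$. We have

$$1-\mathbb EZ_\tau=\mathbb E\sum_{t\le\tau}Z_{t-1}h_t\le2g,\qquad \mathbb E(Z_\tau-1)^2\le2(1-\mathbb EZ_\tau)\le4g.$$

On $\{\tau<n\}$ there are two cases. Either $Z_\tau>2$, so that $Z_\tau\le2(Z_\tau-1)^2$, or $Z_\tau\le2$ and $\sum_th_t>1$. Thus $\mathbb E[Z_\tau;\tau<n]\le8g+2g$. Finally, $\mathbb EZ_n\ge\mathbb EZ_\tau-\mathbb E[Z_\tau;\tau<n]\ge1-12g$. ∎

For each $S$, fix a deterministic optimal $n$-label policy $\pi_S$ and its prediction rule. Let $R_S$ be its expected regret, conditional on the labels that our own learner has acquired so far. Then $R_S$ is a martingale with mean $\mathrm{OPT}_S(n)$. Given those labels, $\pi_S$ acts as a policy with at most $n$ queries on the remaining pool, whose labels are still independent given $\theta$.

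### A.3 Proof of Theorem 1(a)

Set

$$\beta=\eta/3,\qquad \tau=\frac{\beta^2}{4(K+1)},\qquad \delta=\frac{\tau}{500\,\mathfrak s},\qquad M=\Big\lceil\frac5\delta\log\frac N{\delta\varepsilon}\Big\rceil.$$

Since $\mathfrak s\le1/\varepsilon$, we have $M=O(\mathfrak sK\eta^{-2}L)$.

**Claim.** From any state, some policy with $nM$ labels has the following property. For each $S\in\mathcal S$, with probability at least $1/2$ it ends with

$$Q_S(w)\le(1+\eta)^2R_S+2\varepsilon.\tag{4}$$

Given the claim, apply it for $\lceil\log_2(1/\varepsilon)\rceil$ rounds. For a fixed $S$, consider the first round at which (4) holds, or the last round if there is none. The latter case has probability at most $\varepsilon$. Since $Q_S(w)$ is a supermartingale and $R_S$ is a martingale, optional stopping gives $\mathrm{Risk}_S\le(1+\eta)^2\mathrm{OPT}_S(n)+3\varepsilon$, as required.

We now prove the claim. There are finitely many deterministic policies. By the minimax theorem and compactness, it suffices to fix a finitely supported distribution $\nu$ on $\mathcal S$ and obtain (4) with probability $1/2$ for an independent $S\sim\nu$.

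Draw $S_1,\dots,S_M$ from $\nu$ and run $\pi_{S_1},\dots,\pi_{S_M}$. Regard all remaining labels $y$ as drawn in advance from the true model $\theta^*$. Let $V_S$ be the set of remaining items that $\pi_S$ requests on $y$, and let $W_t=V_{S_1}\cup\dots\cup V_{S_t}$. Write

$$d_V(\theta)=\sum_{x\in V}H^2(p_\theta(x),p_{\theta^*}(x)).$$

Let $w^0$ and $w$ be the initial and final posteriors. Call $\theta$ *alive* if $w_\theta\ge\varepsilon/N$.

*Step 1: alive models agree with the truth on the labelled items.* Given $\theta^*$, the square root of the likelihood ratio of $\theta$ to $\theta^*$, multiplied by $e^{d_V(\theta)}$, is a supermartingale as the labelled set $V$ grows. This follows from $(1-d)e^d\le1$. Since $w_\theta\le w_\theta/w_{\theta^*}$,

$$\mathbb E\sum_\theta\sqrt{w_\theta}\,e^{d_{W_M}(\theta)}\le\Big(\sum_\theta\sqrt{w^0_\theta}\Big)^2\le N.$$

So with probability at least $1-\delta$, every alive $\theta$ has $d_{W_M}(\theta)\le\log(N/\delta)+\frac12\log(N/\varepsilon)$.

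*Step 2: they also agree on the queries of a fresh policy.* Condition on $\theta^*$ and $y$, and put

$$g_t(\theta)=\mathbb E_{S\sim\nu}\min\{1,d_{V_S\setminus W_t}(\theta)\}.$$

This is nonincreasing in $t$. The variables $X_t=\min\{1,d_{W_t\setminus W_{t-1}}(\theta)\}$ have conditional means $g_{t-1}(\theta)$ and sum to at most $d_{W_M}(\theta)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(g_{t-1}/2-X_t)\le1$.

So with probability at least $1-\delta$, every $\theta$ satisfies $Mg_M(\theta)/2\le d_{W_M}(\theta)+\log(N/\delta)$. Combined with Step 1, every alive $\theta$ has $g_M(\theta)\le\delta$, outside an event of probability at most $2\delta$.

*Step 3: the models that a fresh policy can test rarely form a critical set.* Condition now on the learner's history and on $\theta^*$. With probability at least $3/4$, the exceptional event has conditional probability at most $8\delta$. Suppose this is so. Then $g_M(\theta)$ has conditional mean at most $9\delta$ for every alive $\theta$.

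Let $P^S_\theta$ be the law under $\theta$ of the further labels requested by $\pi_S$. Lemma 3 gives $\mathbb E_{S\sim\nu}H^2(P^S_\theta,P^S_{\theta^*})\le108\delta$ for alive $\theta$. Define

$$D_S=\{\theta\text{ alive}:H^2(P^S_\theta,P^S_{\theta^*})>\tau\}.$$

Each $\theta$ lies in $D_S$ with probability at most $108\delta/\tau<1/(4\mathfrak s)$.

Let $w'$ be $w$ restricted to alive models. If $D_S$ were critical at $w'/\|w'\|_1$ with probability at least $1/4$, conditioning on that event would give a star larger than $\mathfrak s$. So, with overall probability at least $1/2$, the set $D_S$ is not critical. In that case $v=(w')^{-D_S}$ satisfies

$$Q_S(w)\le Q_S(w')+\varepsilon\le(1+\eta)Q_S(v)+2\varepsilon.$$

*Step 4: the remaining risk is unavoidable for $\pi_S$.* Apply Lemma 1(c) to $v$ with $\bar P=P^S_{\theta^*}$, and then Lemma 1(a). Since $v\le w$,

$$Q_S(v)\le(1+\beta)R_S+4\beta^{-1}\tau(K+1)Q_S(v)=(1+\beta)R_S+\beta Q_S(v).$$

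Hence $Q_S(v)\le(1+\eta)R_S$, which gives (4). ∎

### A.4 Proof of Theorem 1(b)

Take a star of size $m\ge\mathfrak s/2$, and use its distribution $w$ as the prior. Put $\beta=\eta/8$. Draw $\lceil\beta m/(2(K+1))\rceil$ independent critical sets $D_j$, with witnessing scores $S_j$, and let $E_j=\bigcup_{i\ne j}D_i$.

Given $S_j$, Lemma 1(a) bounds the expected total influence of $E_j$ on $S_j$ by $\beta Q_{S_j}(w)/2$. By Markov's inequality and Lemma 1(b), with probability at least $1/2$,

$$Q_{S_j}(w^{-E_j})\ge(1-\beta)Q_{S_j}(w).$$

Fix an outcome in which this holds for at least half of the indices, and keep only those. This leaves $r\ge\beta m/(4(K+1))$ sets, and it can only shrink each $E_j$.

Number the models $1,\dots,N$. For each $j$, put in the pool a group of $n$ items whose labels are the binary digits of $\theta\cdot\mathbf 1\{\theta\in D_j\}$. Labelling group $j$ either identifies $\theta$ or shows that $\theta\notin D_j$. Hence $\mathrm{OPT}_{S_j}(n)\le Q_{S_j}(w^{-D_j})$.

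Consider a policy with at most $\beta r$ labels. For each value of its random seed, follow the path on which every label is $0$. Some group $j$ is touched on this path with probability at most $\beta$. When it is untouched, every $\theta\notin E_j$ follows the path. By homogeneity and monotonicity,

$$\mathrm{Risk}_{S_j}\ge(1-\beta)Q_{S_j}(w^{-E_j})\ge(1-\eta/4)Q_{S_j}(w)>(1+\eta/2)\mathrm{OPT}_{S_j}(n)+\varepsilon/2.$$

Finally, $\beta r\ge\eta^2\mathfrak s/(512(K+1))$. ∎

### A.5 Proofs of Lemma 2 and the upper bound in Theorem 2

**Part (a).** Each $\ell(a,\cdot)$ is within $\varepsilon$ of a function $f$ in a fixed space of dimension at most $K+r$. Let $\sigma_\theta(x')$ be the sensitivities of the vectors $(w_\theta f(p_\theta(x')))_\theta$. Then $w_\theta\ell\le\sigma_\theta(x')(A_{x'}+\varepsilon)+\varepsilon w_\theta$, and so

$$w_\theta\tilde\ell_{x'}\le\sigma_\theta(x')(Q_{x'}+\varepsilon)+\varepsilon w_\theta.$$

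The Jensen gap is linear in $G$. So $x'\mapsto Q_{x'}$ is within $2\varepsilon$ of a function $J$ in a fixed space of dimension at most $r$. Let $t(x')$ be the sensitivities of the vectors $(\Pr(x')J(x'))_{x'}$. Then

$$\Pr(x')(Q_{x'}+\varepsilon)\le\big(2t(x')+3\Pr(x')\big)(Q_S+\varepsilon).$$

Take $\lambda_\theta=w_\theta+\sum_{x'}\sigma_\theta(x')(2t(x')+3\Pr(x'))$. By (3), its total is at most $1+(K+r)(2r+3)$.

**Part (b).** Convexity and the Lipschitz bound give $\ell(a,p_\theta(x'))\le mA_{x'}(a,w)+\delta_\theta(x')$. Hence $\tilde\ell_{x'}\le mQ_{x'}+\delta_\theta(x')$, and Algorithm 1 satisfies the second condition in (1). It remains to bound the total weight.

Let $d=K-1$. Take any points $z_0,\dots,z_m$ in the simplex, and let $e_j$ be the Euclidean distance from $z_j$ to the convex hull of the others. If $e_j>0$, there is a unit vector $u_j$, parallel to the simplex, with $\langle u_j,z_j-z_i\rangle\ge e_j$ for all $i\ne j$. For two such indices and $t,t'\ge1$,

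$$\|(z_j+tu_j)-(z_i+t'u_i)\|_2^2\ge2\langle z_j-z_i,\,tu_j-t'u_i\rangle\ge2(e_i+e_j)\ge(\sqrt{e_i}+\sqrt{e_j})^2.$$

So the open $d$-dimensional cylinders with axes $\{z_j+tu_j:1<t<2\}$ and radii $\sqrt{e_j}$ are disjoint. They lie in a ball of radius $5$. Comparing volumes gives

$$\sum_je_j^{(d-1)/2}\le2\cdot5^d.$$

Therefore the mean of the $e_j$ is at most $250\,m^{-\kappa}$, where $\kappa=\min\{1,2/(d-1)\}$. For $d\ge3$ this follows from Jensen's inequality, and for $d=2$ from $e_j\le\sqrt2$.

Now let $z_i=p_{\theta_i}(x')$, with $\theta_0,\dots,\theta_m$ drawn independently from $w$. Given $\theta_0$, write the point of $\mathrm{conv}(z_1,\dots,z_m)$ nearest to $z_0$ as a mixture of the drawn models. Let $\mu$ be the expected mixing vector. Then $\mu_\theta\le\Pr(\theta\text{ is drawn})\le mw_\theta$. By convexity of the norm and exchangeability,

$$\sum_\theta w_\theta\delta_\theta(x')\le\sqrt K\,\mathbb Ee_0\le250\sqrt K\,m^{-\kappa}.$$

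Since $\gamma_K=1/(1+\kappa)$, the total weight is $O(\sqrt K\varepsilon^{-\gamma_K})$.

**Part (c).** Here we gain by using the fact that the same threshold applies at every test input. Let $m=\lceil\varepsilon^{-1/3}\rceil$. At a fixed $x'$, write $p_\theta=p_\theta(x')$ and

$$A(c)=\sum_\theta w_\theta(p_\theta-c)_+,\qquad B(c)=\sum_\theta w_\theta(c-p_\theta)_+.$$

The risk at $x'$ is $\min\{A,B\}$. Let $Q_c$ be its average over $x'$.

The supremum of $\tilde\ell$ is attained at one of the two pure actions, because a ratio of sums is at most the larger of the two ratios. We construct weights that dominate

$$\tilde\ell^+=\min\{A,B\}\,(p_\theta-c)_+/A.$$

Adding the weights obtained by reflecting $p\mapsto1-p$ then covers the other action.

Let $u_\theta=w\{\theta':p_{\theta'}\ge p_\theta\}$. The set $\{\theta:u_\theta\le t\}$ has mass at most $t$, so

$$\sum_\theta\frac{w_\theta}{\max\{u_\theta,\varepsilon\}}\le1+\log(1/\varepsilon).\tag{5}$$

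Let $A^\circ(c)$ be the part of $A(c)$ contributed by models with $u_\theta\le1/m$. Define

$$\psi_{x'}(c)=\min\{A^\circ(c),B(c)\},\qquad e(x')=\max_c\big(\psi_{x'}(c)-m\,\mathbb E_{x''}\psi_{x''}(c)\big)_+.$$

The functions $\psi_{x'}$ are piecewise linear with polynomially many pieces, so $e$ is computable in polynomial time. Since $\psi\le\min\{A,B\}$, we have $\psi_{x'}(c)\le mQ_c+e(x')$.

If $u_\theta>1/m$, then $A(c)\ge u_\theta(p_\theta-c)_+$ gives $\tilde\ell^+\le m\min\{A,B\}$. If $u_\theta\le1/m$, then $A^\circ(c)\ge u_\theta(p_\theta-c)_+$ gives $\tilde\ell^+\le\psi_{x'}(c)/u_\theta$. Using $\tilde\ell^+\le1$ when $u_\theta\le\varepsilon$, we obtain in all cases

$$\tilde\ell^+\le m\min\{A,B\}+\frac{m(Q_c+\varepsilon)+e(x')}{\max\{u_\theta,\varepsilon\}}.$$

It therefore suffices to take

$$\lambda^+_\theta=2w_\theta\,\mathbb E_{x'}\frac{m+e(x')/\varepsilon}{\max\{u_\theta,\varepsilon\}}.$$

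By (5), the total is $O(m\log(1/\varepsilon))$ once we show $\mathbb Ee\le2/m^2$.

Take any test inputs $x'_0,\dots,x'_m$, with functions $\psi_0,\dots,\psi_m$. Let $e_j=\max_c(\psi_j(c)-\max_{i\ne j}\psi_i(c))_+$, attained at $c_j$. Every $\psi_i$ is at most $1/m$. It also decreases at rate at most $1/m$, since $A^\circ$ is $(1/m)$-Lipschitz and $B$ is nondecreasing.

Sort the indices with $e_j>0$ by $c_j$. The first satisfies $e_j\le\psi_j(c_j)$. If $i$ immediately precedes $j$, then

$$e_j\le\psi_j(c_j)-\psi_i(c_j)\le\psi_j(c_j)-\psi_i(c_i)+(c_j-c_i)/m.$$

The sum telescopes to $\sum_je_j\le2/m$.

Now draw the inputs independently. Since $m\,\mathbb E\psi(c)\ge\mathbb E\max_{i\ge1}\psi_i(c)$, Jensen's inequality gives $\mathbb Ee(x'_0)\le\mathbb Ee_0$. By exchangeability this is at most $2/m^2$. This proves Lemma 2.

**From thresholds to all binary scores.** A binary score has a convex $G$ with slopes in $[-1,1]$. So $G(p)$ is an affine function plus $\int(p-c)_+\mu(dc)$, for a nonnegative measure $\mu$ of mass at most $2$. Consequently

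$$Q_S=\int Q_c\,\mu(dc),\qquad \int\mathrm{OPT}_c(n)\,\mu(dc)\le\mathrm{OPT}_S(n).\tag{6}$$

A policy that is competitive for thresholds at accuracy $\varepsilon/2$ is thus competitive for all scores at accuracy $\varepsilon$. Likewise, a set critical for $S$ at accuracy $\varepsilon$ is critical for some threshold at accuracy $\varepsilon/2$.

**The upper bound in Theorem 2.** If $D$ is critical for $S$, then $Q_S(w)-Q_S(w^{-D})>\eta(Q_S(w)+\varepsilon)/2$. By Lemma 1(b) and (1), $\sum_{\theta\in D}\lambda_\theta>\eta/2$. Averaging over a star of size $m$ gives $m\le2\Lambda/\eta$. Now apply Lemma 2(b), or Lemma 2(c) with (6). ∎

### A.6 Proof of Theorem 3

Fix $S\in\mathcal S$. We construct a potential close to $Q_S+\varepsilon$ that decreases whenever influential models are tested. Set

$$\beta=\frac\eta{12},\qquad k=\frac K\beta\log\frac1{\beta\varepsilon},\qquad \xi=\frac{\beta\varepsilon}{2N},\qquad \alpha=\frac\beta{\log(1/\xi)}.$$

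At a fixed $x'$, let $\hat\ell(a,\theta)=\ell(a,p_\theta(x'))+\varepsilon$. Let $\hat A(a,v)=\sum_\theta v_\theta\hat\ell(a,\theta)$ and $\hat Q(v)=\min_a\hat A(a,v)$. Let $da$ be the uniform probability measure on $\mathcal A$ within its affine hull. Define

$$F_{x'}(v)=\Big(\int_{\mathcal A}\hat A(a,v)^{-k}\,da\Big)^{-1/k},\qquad \Phi(w)=\mathbb E_{x'}F_{x'}(w^{1-\alpha}),$$

where the power is taken coordinatewise. As a negative power mean of positive linear functions, $F=F_{x'}$ is concave and homogeneous. Below, $v=w^{1-\alpha}$.

*Step 1: the potential is close to the risk.* Clearly $F\ge\hat Q$. Shrink $\mathcal A$ towards a minimiser of $\hat A$ by the factor $\beta\varepsilon$. The resulting set has measure at least $(\beta\varepsilon)^K$, and $\hat A\le(1+\beta)\hat Q$ on it. Hence $F\le e^{2\beta}\hat Q$.

Considering $w_\theta\ge\xi$ and $w_\theta<\xi$ separately gives $w_\theta\le v_\theta\le e^\beta(w_\theta+\xi)$. It follows that

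$$\hat A(a,w)\le\hat A(a,v)\le e^{2\beta}\hat A(a,w),\qquad Q_S(w)+\varepsilon\le\Phi(w)\le e^{4\beta}(Q_S(w)+\varepsilon).\tag{7}$$

*Step 2: its gradient dominates the influences.* We have

$$\partial_\theta F(v)=F(v)^{k+1}\int\hat A(a,v)^{-k-1}\,\hat\ell(a,\theta)\,da.$$

Fix $b\in\mathcal A$, and let $t=\hat Q(v)/(k\hat A(b,v))\le1/k$. The map $a\mapsto a_t=(1-t)a+tb$ sends $\mathcal A$ into itself, with Jacobian at least $(1-1/k)^K\ge1/2$. Moreover,

$$\hat A(a_t,v)\le(1+1/k)\hat A(a,v),\qquad \hat\ell(a_t,\theta)\ge t\,\hat\ell(b,\theta).$$

Also $(1+1/k)^{k+1}\le4$, and $\int\hat A^{-k-1}da\ge F^{-k-1}$ by Jensen's inequality. Restricting the integral to the image of the map therefore gives

$$\partial_\theta F(v)\ge\frac{\hat\ell(b,\theta)\,\hat Q(v)}{8k\,\hat A(b,v)}\ge\frac{\tilde\ell_{x'}(b,\theta)}{10k}.$$

In the last expression $\tilde\ell$ is taken at $w$. The second inequality uses (7), $8e^{2\beta}\le10$, and $(Q+\varepsilon)/(A+\varepsilon)\ge Q/A$ for $Q\le A$. Since $b$ was arbitrary,

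$$\mathbb E_{x'}\,v_\theta\,\partial_\theta F_{x'}(v)\ge\varphi_\theta/(10k).\tag{8}$$

*Step 3: a query lowers the potential.* After labelling $x$, the new vector is $v'_\theta=v_\theta(p_\theta(y)/\bar p(y))^{1-\alpha}$. Since $2\alpha\le1$, Hölder's inequality gives

$$\mathbb E_yv'_\theta=v_\theta\sum_y\bar p(y)^\alpha p_\theta(y)^{1-\alpha}\le v_\theta(1-h_\theta(x))^{2\alpha}\le v_\theta(1-2\alpha h_\theta(x)).$$

Concavity and homogeneity give $F(v')\le\langle\nabla F(v),v'\rangle$ and $F(v)=\langle\nabla F(v),v\rangle$. Average over $x\sim q$ and use (8):

$$\mathbb E\,\Phi(w')\le\Phi(w)-\frac\alpha{5k}\sum_\theta\varphi_\theta\bar h_\theta.\tag{9}$$

*Step 4: fairness keeps pace with the optimal policy.* Run $\pi_S$ on the remaining pool with independent simulated labels drawn from $\bar p(x)$. Let $n_x$ be the probability that it requests $x$, so $\sum_xn_x\le n$. Lemmas 1(c) and 3 give

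$$Q_S(w)\le(1+\beta)R_S+\sum_\theta\varphi_\theta u_\theta,\qquad u_\theta=\min\Big\{1,\ \frac{48}\beta\sum_xn_xh_\theta(x)\Big\}.$$

Models omitted from (2) have $\varphi_\theta u_\theta=0$. For the others, put $\zeta=\beta^2/(96n\Lambda)$. Considering $\bar h_\theta\ge\zeta$ and $\bar h_\theta<\zeta$ separately shows that $u_\theta\le\bar h_\theta/\zeta+\zeta u_\theta/\bar h_\theta$. By (1) and (2),

$$\zeta\sum_\theta\varphi_\theta u_\theta/\bar h_\theta\le\zeta\,(Q_S(w)+\varepsilon)\,\frac{96n\Lambda}\beta=\beta(Q_S(w)+\varepsilon).$$

Combining these inequalities with (7),

$$\sum_\theta\varphi_\theta\bar h_\theta\ge\zeta\big[(1-5\beta)\Phi(w)-\varepsilon-(1+\beta)R_S\big].\tag{10}$$

*Step 5: iteration.* Let $\rho=\alpha\zeta/(5k)$, and let $\Phi_t$ be the potential after $t$ steps. By (9) and (10),

$$\mathbb E\Phi_{t+1}\le\big(1-\rho(1-5\beta)\big)\mathbb E\Phi_t+\rho\big(\varepsilon+(1+\beta)\mathrm{OPT}_S(n)\big).$$

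We have $\Phi_0\le3$, $1-5\beta\ge7/12$ and $(1+\beta)/(1-5\beta)\le1+\eta$. Therefore

$$\mathrm{Risk}_S\le\mathbb E\Phi_T-\varepsilon\le(1+\eta)\mathrm{OPT}_S(n)+\tfrac57\varepsilon+3e^{-\rho T/2}.$$

The last term is at most $2\varepsilon/7$ once $T\ge2\rho^{-1}\log(11/\varepsilon)$, which is $O(n\Lambda K\eta^{-4}L^3)$. Neither the algorithm nor this bound on $T$ depends on the choice of $S\in\mathcal S$, so the guarantee holds for the whole family. The statement for $K=2$ follows from (6). ∎
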